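# On the Existence of Exhaustive Kernels for Adversarial Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized adversarial representation learning hides an attribute by a linear projection in feature space. The guarantee covers adversaries that are linear in the same features, and other adversaries often recover the attribute. The *exhaustive RKHS hypothesis* of Ravfogel et al. asserts that, for the right kernel, the projection defeats every adversary. We prove it at the population level, with a kernel that is fixed before the concept and the projection are selected.

For atomless data and any $q\ge2$ linearly independent binary concepts, however correlated, there is one deterministic kernel of rank $q$ in which a rank-one projection erases any chosen concept exactly. The projected features and the erased bit together still determine the input. With a random seed, we obtain exhaustive kernels for arbitrary real-valued attributes, and one that serves all concepts at once. We also bound the ratio of nonlinear to linear leakage over all encoders. It is at most the standardized Fisher information of the attributes' conditional mean, in any dimension, and its optimal value for $n$ balanced classes is exactly $n-1$.

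## 1. Introduction

Adversarial representation learning (ARL) seeks an encoding of the data from which a target can be predicted and a sensitive attribute cannot. Sadeghi, Yu and Boddeti [1] solved the case in which the encoder is linear in kernel features and both heads are linear regressors. They observed that the optimal losses depend on the encoder only through a subspace, which turns the game into an eigenvalue problem.

An actual adversary need not be linear. Ravfogel et al. [2] therefore hypothesized that a concept can be removed *exhaustively* by a projection in a suitable reproducing kernel Hilbert space (RKHS). They required that no nonlinear predictor recover the concept and that all other information survive. None of the kernels they tested achieved this, and they left the problem open. The available guarantees have three gaps:

– Linear erasure is known to be exhaustive for Gaussian and elliptical laws. These do not cover correlated discrete labels.

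– A nonlinear eraser built for one concept can be planted inside a kernel. That kernel gives no guarantee for another concept, so the linear step contributes nothing.

– Encoders that trade utility against invariance leave some linear leakage. In general, small linear leakage gives no bound on nonlinear leakage.

We use the reduction of [1] in the opposite direction. Instead of fixing the kernel and searching for the best subspace, we search for a kernel on which every subspace is safe. This forces a certain vector measure to be a gradient, and convex geometry supplies such gradients.

**Contributions:** We characterize exhaustive feature maps (Lemma 1). We construct them, in the least possible dimension, for finite families of binary concepts (Theorem 2) and for arbitrary attribute vectors (Theorem 3). A seeded construction covers all concepts simultaneously (Theorem 4). We show that the kernel must depend on the distribution, and that covering all concepts requires a seed (Theorem 5). Finally, we transfer the guarantees of [1] to unrestricted adversaries and determine the cost of doing so (Theorems 6–8).

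**Notation:** $P_{\mathcal M}$ is the orthogonal projector onto a subspace $\mathcal M$, and $\mathcal R(M)$ is the range of a matrix $M$. The positive semidefinite order is $\preceq$, and $\dagger$ denotes the pseudoinverse. Statements about random variables hold almost surely.

## 2. Prior Work

**Linear and Kernel Erasure:** Belrose et al. [3] showed that a categorical concept is guarded against linear predictors exactly when it is uncorrelated with the features. The kernel methods [1, 2] work with linear adversaries in an RKHS. Later methods target nonlinear dependence directly [4–7], for a concept supplied during training.

**Exact Independence:** Transporting the class-conditional laws to a common law removes one prescribed concept [8]. Chowdhury et al. [9] study how much information such an eraser can retain. Creager et al. [10] let the user select the sensitive attributes afterwards, by encouraging disentangled coordinates. Our guarantees allow arbitrary dependence among the attributes and hold for all linear encoders.

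**Gaussian and Elliptical Features:** Eaton [11] characterized spherical laws by the mean independence of orthogonal linear forms. Zhao et al. [12] gave a covariance bound on the utility of invariant representations and showed that it is attained for Gaussian features. We use their bound in Theorem 6.

**Convex Geometry and Scores:** We rely on Minkowski's existence theorem [13] and the moment measure theorem of Cordero-Erausquin and Klartag [14]. Fathi [15] used the latter to construct Stein kernels. That a marginal's score is a conditional expectation of the joint score is classical [16]. For one-hot attributes, the map of Theorem 3 reduces to the exponential race that underlies the functional representation of Li and El Gamal [17]. Theorem 4 borrows the device of small, rapid oscillations from Nash [18].

## 3. Exhaustive Kernels

### 3.1 Problem Setting

The data $x$ takes values in a standard Borel space. The attribute vector $s\in\mathbb R^q$ is centered and square integrable, and may include targets. Set

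$$c=\mathbb E[s\mid x],\qquad \Sigma=\operatorname{Cov}(c).$$

We assume $\Sigma\succ0$, discarding combinations that cannot be predicted from $x$. A *concept* is a centered square-integrable variable $a$, and the concepts *of $s$* are the variables $\theta^Ts$.

A *representation* is a measurable function of $x$ and a seed $u$, where $u$ is independent of the data and all concepts. It is *deterministic* if it ignores $u$. A *feature map* is a square-integrable representation $\phi$ with values in a separable Hilbert space, and its inner products define the kernel. An *encoder* is a bounded linear map $\Theta$, with output $z=\Theta\phi$.

**Definition.** The map $\phi$ is *exhaustive for $a$* if, for every encoder $\Theta$,

$$\mathbb E[a\,\Theta\phi]=0\quad\Longrightarrow\quad\mathbb E[a\mid\Theta\phi]=0. \tag{1}$$

It is *exhaustive* if this holds for all concepts of $s$. It is *sufficient* if $c$ is a function of $\phi$, and *normalized* if $\phi\in\mathbb R^q$ and $\mathbb E[s\phi^T]=I$.

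For a two-valued concept, the conclusion of (1) is statistical independence. It then covers every adversary, every loss, and every pre-image computed from $z$. The same holds for a categorical concept when all its centered indicators are erased. For a real-valued concept, (1) says that no adversary beats a constant in mean squared error.

The rank-one projection that defeats linear adversaries in the game of [2] removes the direction $\mathbb E[a\phi]$, so it is one of the encoders in (1). The definition also covers collusion: if several encoders pass the linear test, so does their concatenation.

### 3.2 Reduction to Subspaces

Both sides of (1) depend only on the row space of $\Theta$. One-dimensional row spaces already decide the matter. All proofs are in the appendix.

**Lemma 1.** *A feature map is exhaustive for $a$ if and only if*

$$\mathbb E\big[a\,e^{i\langle\xi,\phi\rangle}\big]=0\quad\text{for every }\xi\perp\mathbb E[a\phi].$$

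*A normalized map is therefore exhaustive if and only if the vector measure $m(A)=\mathbb E[s\,1_{\{\phi\in A\}}]$ is curl-free. In particular, $\phi\in\mathbb R^q$ is normalized and exhaustive whenever there is a random vector $v$ such that*

$$\mathbb E[s\,g(\phi)]=\mathbb E[\nabla g(v)] \tag{2}$$

*for all $C^1$ functions $g$ with bounded gradient.*

### 3.3 The Binary Case

Identity (2) has the form of the divergence theorem. It suggests placing the data on the boundary of a convex body, with each attribute vector pointing along the outer normal.

**Theorem 2.** *Let $x$ be atomless, and let $s$ consist of the centered indicators of $q\ge2$ events determined by $x$. There is a deterministic, bounded, normalized and exhaustive feature map that is injective outside a null set. For every two-valued concept $a=\theta^Ts$, the representation $z=P_{\theta^\perp}\phi$ satisfies:*

1. *$z$ is independent of $a$;*
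2. *$x$ is a function of $(z,a)$.*

*No sufficient exhaustive map has dimension less than $q$.*

These two properties formalize the two requirements of [2]. Geometrically, a concept records whether a point lies on the lit or the dark side of a polytope, and erasure keeps only its shadow. Boolean combinations of concepts are covered by adding their indicators to $s$. A single concept is covered by adding a second event.

### 3.4 Extension Through Moment Measures

Replacing the polytope by a log-concave density removes the assumptions on the data and the attributes.

**Theorem 3.** *For every law of $(x,s)$ there is a normalized, sufficient and exhaustive feature map, with density $e^{-\psi}$ for a convex $\psi$, such that $c=\nabla\psi(\phi)$. For every encoder $\Theta$, the vector $c$ is a function of*

$$\big(\Theta\phi,\;P_{\ker\Theta}\,c\big).$$

*If $c$ has a density, the map is deterministic.*

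The erased concepts are exactly those with $\theta\in\ker\Theta$. If the coordinates of $x$ are included in $s$ and the erased concepts are functions of $x$, then those concepts and $z$ together determine $x$.

### 3.5 All Concepts at Once

With infinitely many features, no family of concepts has to be specified.

**Theorem 4.** *Let $x$ be atomless and $0<\epsilon<1$. There is a seeded feature map into $\ell^2$, depending only on the law of $x$ and on $\epsilon$, such that:*

1. *$\phi$ is exhaustive for every concept;*
2. *$x$ can be recovered exactly from $\phi$ with probability at least $1-\epsilon$;*
3. *after the direction $\mathbb E[a\phi]$ of a concept $a(x)$ is projected out, every concept $a'(x)$ that is not a multiple of $a$ remains correlated with the output.*

The next result shows which restrictions are necessary.

**Theorem 5.** *Let $\phi$ be deterministic.*

1. *If its image contains three affinely independent points, it is not exhaustive for some law of $x$ and some binary concept.*
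2. *If $x$ is atomless and $\operatorname{Cov}(\phi)$ has rank at least two, it is not exhaustive for some binary concept.*
3. *If $x$ is atomless and the kernel is strictly positive definite, then $x$ remains recoverable after any finite-dimensional subspace is projected out.*

Part 3 applies to the exact Gaussian and Laplace kernels.

For real-valued concepts, (1) cannot in general be strengthened to independence. If $s$ has finite support and $q\ge2$, a generic $\theta^Ts$ determines all of $s$. For normalized $\phi$, the output $P_{\theta^\perp}\phi$ is correlated with $s$, so it is not independent of $\theta^Ts$.

## 4. Analytical Bounds

For a representation $z$, define

$$L(z)=C_{sz}C_z^\dagger C_{zs},\qquad N(z)=\operatorname{Cov}\big(\mathbb E[s\mid z]\big),$$

where $C_z$ and $C_{sz}$ are the covariance and cross-covariance, and $z$ is finite-dimensional in the first formula. The variance of $\theta^Ts$ explained by the best linear head is $\theta^TL\theta$. For the best unrestricted head it is $\theta^TN\theta$. Hence $L\preceq N\preceq\Sigma$.

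Let $\phi$ be normalized, and put

$$C=\operatorname{Cov}(\phi)\succ0,\qquad \Lambda=\lambda_{\max}(\Sigma C).$$

The projector formula of [1, Lemma 1] becomes

$$L(\Theta\phi)=C^{-1/2}P_{\mathcal M}C^{-1/2},\qquad \mathcal M=\mathcal R(C^{1/2}\Theta^T). \tag{3}$$

For a target $Ts$ and a sensitive attribute $Ss$, set $B=\lambda S^TS-(1-\lambda)T^TT$. Up to a constant, the Lagrangian minimized in [1] is $\operatorname{Tr}[BL]$. With unrestricted heads it is $\operatorname{Tr}[BN]$.

**Theorem 6.** *Let $\phi$ be normalized and exhaustive.*

1. *For every encoder,*
$$L(\Theta\phi)\preceq N(\Theta\phi)\preceq\Lambda L(\Theta\phi). \tag{4}$$
*If $\phi$ is sufficient, $\Lambda$ is the least such constant.*
2. *Every representation $z'$ with $\mathbb E[\theta^Ts\mid z']=0$ for all $\theta\in\ker\Theta$ satisfies $N(z')\preceq\Lambda L(\Theta\phi)$.*
3. *Let the columns of $V$ be an orthonormal basis of the negative eigenspace of $C^{-1/2}BC^{-1/2}$, and let $z=V^TC^{-1/2}\phi$ be the spectral solution of [1]. Then*
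$$\operatorname{Tr}[BN(z)]\le\operatorname{Tr}[BL(z)]\le\frac1\Lambda\inf_{z'}\operatorname{Tr}[BN(z')],$$
*where the infimum, which is nonpositive, runs over all representations.*

Thus $\Lambda$ controls both leakage and utility. By part 2, a linear head on the projected features explains at least $1/\Lambda$ of the variance retained by any eraser designed for those particular concepts.

**Theorem 7.** *Suppose $c$ has a density $\rho$ with $\sqrt\rho\in W^{1,2}(\mathbb R^q)$, and let $J=4\int\nabla\sqrt\rho\,(\nabla\sqrt\rho)^T$ be its Fisher information. The map of Theorem 3 satisfies*

$$C\preceq J,\qquad\text{and hence}\qquad\Lambda\le\lambda_{\max}(\Sigma J).$$

*The order is optimal. For each $n\ge3$ there is a law with $\lambda_{\max}(\Sigma J)\le n+1$ for which every normalized exhaustive map has $\Lambda\ge(n+1)/16$.*

For balanced classes we can identify the optimal map.

**Theorem 8.** *Let $x$ be atomless, and let the concepts of $s$ be all centered functions of a label that is determined by $x$ and uniform on $n\ge3$ classes. Every normalized exhaustive map has*

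$$\Lambda\ge n-1.$$

*The map of Theorem 2 attains equality. Up to translation, every optimal map has the same class-conditional laws, namely the uniform laws on the facets of a simplex. No sufficient map of any finite dimension satisfies (4) with a constant below $n-1$.*

## 5. Examples

**Three Classes.** Under one-hot features, erasing "class 1 versus the rest" sends class 1 to the midpoint of the other two. The concept is invisible to a linear adversary and fully visible to a quadratic one. Theorem 2 instead spreads three balanced classes uniformly over the edges of an equilateral triangle. Project along the normal of edge 1. That edge covers the shadow uniformly, while edges 2 and 3 cover one half each. The concept is erased, and classes 2 and 3 remain separated. The same triangle works for the other two concepts, and $\Lambda=2$.

**Independent Signs.** For independent uniform signs $x=s\in\{\pm1\}^q$, Theorem 3 gives $\phi_j=s_jE_j$, with independent standard exponentials $E_j$. Here $\Lambda=2$ for every $q$.

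**Smooth Densities.** Suppose $c$ has identity covariance and density $e^{-W}$ with $\|\nabla^2W\|\le\beta$. Then $J=\mathbb E[\nabla^2W]\preceq\beta I$, so $\Lambda\le\beta$ in every dimension. The potential $W$ need not be convex.

## 6. Concluding Remarks

The exhaustive RKHS hypothesis holds once the kernel is adapted to the distribution. One kernel can serve a whole family of dependent concepts and every linear encoder. On that kernel, the closed-form solution of [1] carries guarantees against arbitrary adversaries.

These are population results. We give no sample complexity or running time for learning the kernels, and the map in Theorem 2 is only guaranteed to be measurable. We also do not know whether a single Hilbert-space map for all concepts can have the recovery-after-erasure property of Theorem 2. Theorem 4 guarantees recovery only before erasure.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

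Necessity follows by applying (1) to $\Theta=\langle\xi,\cdot\rangle$. Conversely, suppose $\Theta\,\mathbb E[a\phi]=0$. Every $\xi=\Theta^*\eta$ is orthogonal to $\mathbb E[a\phi]$. The finite signed measure $A\mapsto\mathbb E[a1_{\{\Theta\phi\in A\}}]$ therefore has zero Fourier transform, and so it vanishes. This is (1).

For normalized $\phi$ we have $\mathbb E[(\theta^Ts)\phi]=\theta$. The criterion then says that $\hat m(\xi)$ is a multiple of $\xi$. Equivalently, $\xi_j\hat m_k=\xi_k\hat m_j$, that is, $\partial_jm_k=\partial_km_j$ as distributions.

Finally, (2) with linear $g$ gives normalization. With trigonometric $g$ it gives $\hat m(\xi)=i\xi\,\mathbb E e^{i\xi^Tv}$. ∎

### A.2 Proof of Theorem 2

We use Minkowski's theorem [13]: if distinct unit vectors $\nu_k$ span $\mathbb R^q$ and positive numbers $\alpha_k$ satisfy $\sum_k\alpha_k\nu_k=0$, then some convex polytope has outer facet normals $\nu_k$ and facet areas $\alpha_k$.

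Let $s$ take the values $s^{(k)}$ with probabilities $p_k>0$. Its first coordinate takes exactly one positive and one negative value. The vectors $s^{(k)}$ are therefore nonzero and have distinct directions. They span $\mathbb R^q$, and $\sum_kp_ks^{(k)}=0$. After a dilation, we obtain a polytope $K$ whose facets $F_k$ satisfy

$$\nu_k=\frac{s^{(k)}}{\|s^{(k)}\|},\qquad\frac{\operatorname{area}(F_k)}{\operatorname{vol}(K)}=p_k\|s^{(k)}\|.$$

Any two atomless standard probability spaces are isomorphic modulo null sets. On $\{s=s^{(k)}\}$, let $\phi$ be such an isomorphism onto the relative interior of $F_k$ with its uniform law. This map is bounded and injective outside a null set. The divergence theorem gives

$$\mathbb E[s\,g(\phi)]=\frac1{\operatorname{vol}(K)}\sum_k\int_{F_k}g\,\nu_k=\frac1{\operatorname{vol}(K)}\int_K\nabla g.$$

By Lemma 1, $\phi$ is normalized and exhaustive, which proves property 1.

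A centered two-valued concept $a=\theta^Ts$ is never zero. The output $z$ determines the line $\phi+\mathbb R\theta$. If $a>0$, the outer normal at $\phi$ has positive inner product with $\theta$, so $\phi$ is the last point of $K$ on this line. If $a<0$, it is the first. Thus $(z,a)$ determines $\phi$, and hence $x$.

For the dimension bound, let $\phi$ be any sufficient exhaustive map. If $\mathbb E[(\theta^Ts)\phi]=0$, then $\theta^Tc=\mathbb E[\theta^Ts\mid\phi]=0$, so $\theta=0$. The linear map $\theta\mapsto\mathbb E[(\theta^Ts)\phi]$ therefore embeds $\mathbb R^q$ in the feature space. ∎

### A.3 Proof of Theorem 3

We use [14, Theorem 2]. Every centered probability measure on $\mathbb R^q$ that is not supported in a hyperplane is the law of $\nabla\psi(Y)$, where $Y$ has density $e^{-\psi}$. Here $\psi:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and its discontinuity set has zero $(q-1)$-dimensional Hausdorff measure.

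Apply this to the law of $c$. Use the seed to draw $\phi$ from the conditional law of $Y$ given $\nabla\psi(Y)=c$. Then $\phi$ has density $e^{-\psi}$, and

$$\mathbb E[s\mid\phi]=c=\nabla\psi(\phi).$$

Almost every line parallel to a coordinate axis avoids the discontinuity set. On almost every such line, $e^{-\psi}$ is continuous, log-concave and integrable. It is therefore absolutely continuous there, with exponentially decaying tails. Integration by parts on these lines gives

$$\mathbb E[\nabla\psi(\phi)g(\phi)]=\mathbb E[\nabla g(\phi)].$$

Fubini's theorem applies because $c$ and $\phi$ are square integrable. This is (2) with $v=\phi$.

For recovery, let $y,y'$ be differentiability points at which $G(y)=(\Theta y,P_{\ker\Theta}\nabla\psi(y))$ takes the same value. Then $y-y'\in\ker\Theta$, and

$$\langle\nabla\psi(y)-\nabla\psi(y'),y-y'\rangle=0.$$

The left side is the sum of the gaps in the two supporting-hyperplane inequalities between $y$ and $y'$. Both gaps vanish, so $\nabla\psi(y)$ is a subgradient at $y'$. Hence the two gradients agree, and $\nabla\psi$ factors through $G$. Both maps are continuous on the set of differentiability points. Exhausting that set, up to a null set, by compact sets shows that the factor can be chosen Borel.

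Finally, $\phi\in\partial\psi^*(c)$, where $\psi^*$ is the convex conjugate. If $c$ has a density, $\psi^*$ is almost surely differentiable at $c$, so $\phi=\nabla\psi^*(c)$. ∎

### A.4 Proof of Theorem 4

By isomorphism, take $x$ uniform on $[0,1]$. Let $h_1,h_2,\ldots$ be the nonconstant orthonormal Haar functions, ordered by level, and let $I_k$ be the support of $h_k$. Set $\epsilon_k=2^{-k-2}\epsilon$.

**Construction.** We build smooth positive densities $p_k$ on $\mathbb R^k$ such that every derivative of $\log p_k$ of positive order is bounded, and

$$\pi_k(x\mid y):=1-\sum_{j\le k}h_j(x)\,\partial_j\log p_k(y)\ge\delta_k>0.$$

Start with $p_0=\pi_0=\delta_0=1$. At step $k$, the function $\pi_{k-1}(\cdot\mid y)$ is constant on $I_k$. Let $A(y)$ be that constant times $(1-\epsilon_k)/\|h_k\|_\infty$. Then $A$ and all its derivatives are bounded.

Let $\Phi$ be a smooth odd periodic function with $|\Phi'|\le1$, and with $|\Phi'|=1$ outside a fraction $\epsilon_k$ of its period. Let $g_\ell$ be the centered logistic density of scale $\ell$. For small $\eta>0$, define

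$$p_k(y,t)=p_{k-1}(y)\,g_\ell(t)\big(1+\eta A(y)\Phi(t/\eta)\big).$$

By parity, $\int p_k\,dt=p_{k-1}$. The derivatives of $\log p_k$ are bounded. Differentiating gives, uniformly in all variables,

$$\pi_k=\pi_{k-1}\Big(1-(1-\epsilon_k)\Phi'(t/\eta)\operatorname{sgn}h_k(x)\Big)+O(\eta+1/\ell). \tag{5}$$

Choose $\ell$ large and then $\eta$ small, so that the error in (5) is at most $\epsilon_k\delta_{k-1}/2$. We may then take $\delta_k=\epsilon_k\delta_{k-1}/2$. As $\eta\to0$, the variable $t/\eta$ equidistributes modulo the period. We may therefore also require that $\{|\Phi'(t/\eta)|\ne1\}$ have $p_k$-probability at most $2\epsilon_k$.

The functions $\pi_kp_k=p_k-\sum_{j\le k}h_j\partial_jp_k$ are consistent probability densities with uniform $x$-marginal. Kolmogorov's theorem gives a joint law for $(x,Y_1,Y_2,\ldots)$, which we realize using the seed. Each $Y_j$ has finite variance. Set $\phi=(w_jY_j)_j$, with weights $w_j>0$ small enough that $\mathbb E\|\phi\|^2<\infty$.

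**Exhaustiveness.** Replacing a concept by its conditional mean, we may assume $a=a(x)$. Put $\theta_j=\mathbb E[ah_j]$. For $g$ with bounded gradient, integration by parts gives

$$\mathbb E[a\,g(Y_1,\ldots,Y_k)]=\sum_{j\le k}\theta_j\,\mathbb E[\partial_jg].$$

Hence $\mathbb E[a\phi]=(w_j\theta_j)_j$, and for finitely supported $\xi$,

$$\mathbb E\big[ae^{i\langle\xi,\phi\rangle}\big]=i\langle\xi,\mathbb E[a\phi]\rangle\,\mathbb E e^{i\langle\xi,\phi\rangle}.$$

Both sides are continuous in $\xi\in\ell^2$, so Lemma 1 proves property 1. Completeness of the Haar system makes $a\mapsto\mathbb E[a\phi]$ injective on centered functions of $x$, which proves property 3.

**Recovery.** With the $\Phi$ and $\eta$ of step $k$, call that step *wrong* if $x\in I_k$ and $\Phi'(Y_k/\eta)\ne-\operatorname{sgn}h_k(x)$. The case $|\Phi'|\ne1$ has probability at most $2\epsilon_k$. In the remaining case, (5) gives $\pi_k\le2\epsilon_k\pi_{k-1}$, so it also has probability at most $2\epsilon_k$.

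With probability at least $1-\sum_k4\epsilon_k=1-\epsilon$, no step is wrong. Each $Y_k$ with $x\in I_k$ then identifies the half of $I_k$ that contains $x$. Descending the dyadic tree recovers $x$. ∎

### A.5 Proof of Theorem 5

(1) Give equal mass to three affinely independent feature vectors $\phi_1,\phi_2,\phi_3$, and let the concept distinguish the first. Projecting along $\phi_1-(\phi_2+\phi_3)/2$ removes all correlation. The three images are two distinct points and their midpoint, so they determine the concept.

(2) Some linear feature $z$ has at least three points in its support. There is consequently a nonzero $h=h(z)$ with $|h|\le1/2$ and $\mathbb Eh=\mathbb E[hz]=0$. On an atomless space, any $[0,1]$-valued function can be replaced by an indicator while preserving finitely many integrals [19]. Choose an event $A$, determined by $x$, such that

$$\mathbb E[1_Af]=\mathbb E[(\tfrac12+h)f]\quad\text{for }f\in\{1,z,h\}.$$

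Then $\operatorname{Cov}(1_A,z)=0$, whereas $\operatorname{Cov}(1_A,h)=\mathbb Eh^2>0$.

(3) Feature vectors of distinct points are linearly independent. Let $\mathcal W$ be the removed subspace, and choose a maximal linearly independent set of differences $\phi(x)-\phi(x')$ lying in $\mathcal W$. This set is finite. By linear independence, every nonzero difference in $\mathcal W$ involves only points that occur in it. Thus $P_{\mathcal W^\perp}\phi$ is injective outside a finite set, which has probability zero. ∎

### A.6 Proof of Theorem 6

The case $\Theta=0$ is trivial. Otherwise, let the columns of $U$ be a basis of $\mathcal R(\Theta^T)$. By (3),

$$L(\Theta\phi)=U(U^TCU)^{-1}U^T.$$

For $z'$ as in part 2, we have $N(z')\preceq\Sigma$ and $\mathcal R(N(z'))\subseteq\mathcal R(U)$. Hence $\Sigma^{-1/2}N(z')\Sigma^{-1/2}$ is dominated by the projector onto $\mathcal R(\Sigma^{-1/2}U)$. Since $C\preceq\Lambda\Sigma^{-1}$,

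$$N(z')\preceq U(U^T\Sigma^{-1}U)^{-1}U^T\preceq\Lambda L(\Theta\phi).$$

This proves part 2. Exhaustiveness allows $z'=\Theta\phi$, which gives (4). For sufficient $\phi$ and $\Theta=I$ we have $N=\Sigma$ and $L=C^{-1}$, so no smaller constant works.

For part 3, $B$ is negative definite on $\mathcal R(C^{-1/2}V)$. By (4), the positive semidefinite matrix $N(z)-L(z)$ has its range in that subspace. This gives the first inequality. Next, $\operatorname{Tr}[BL(z)]$ is the sum of the negative eigenvalues of $C^{-1/2}BC^{-1/2}$. That sum equals

$$\min\{\operatorname{Tr}[BM]:0\preceq M\preceq C^{-1}\}.$$

Every $M=N(z')/\Lambda$ is feasible, which gives the second inequality. ∎

### A.7 Proof of Theorem 7

**Upper bound.** Both $\phi$ and $c$ have densities. The Alexandrov Hessian $H$ of $\psi$ therefore exists and is invertible almost everywhere on its domain, with $\nabla^2\psi^*(\nabla\psi(y))=H(y)^{-1}$ [20]. Fix a unit vector $e$ and $R>0$. Put

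$$w=e^TH^{-1}e,\qquad f(y)=\max\{-R,\min\{e^Ty,R\}\},$$

$$D=\mathbb E\big[1_{\{|e^T\phi|<R\}}w(\phi)\big].$$

We show that

$$\operatorname{Var}f(\phi)\le D\le\sqrt{\operatorname{Var}f(\phi)}\,\sqrt{e^TJe}. \tag{6}$$

For the second inequality, let $b$ be the right derivative $\partial_e\psi^*$, clipped to $[-R,R]$, on the interior of the domain of $\psi^*$. It is nondecreasing on lines parallel to $e$. Extend it along each such line by $-R$ before that interior and $R$ after it, and by zero on lines that miss it. On almost every line, $\rho$ is absolutely continuous and vanishes at infinity. The singular part of $db$ is nonnegative, so

$$\int\rho\,b'\le\int\rho\,db=-\int b\,\partial_e\rho.$$

Integrate over the lines. The left side is at least $D$, and $b(c)=f(\phi)$. Since $\int\partial_e\rho=0$ and $\partial_e\rho=2\sqrt\rho\,\partial_e\sqrt\rho$, centering $b$ and applying Cauchy–Schwarz gives the claim. As $R$ is arbitrary, this also shows that $w$ is locally integrable in the interior of the domain of $\psi$.

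For the first inequality we use the Brascamp–Lieb inequality [21]. For a density proportional to $e^{-W}$ on a convex body, with $W$ smooth and $\nabla^2W\succ0$,

$$\operatorname{Var}f\le\mathbb E[\nabla f^T(\nabla^2W)^{-1}\nabla f].$$

Apply it on a convex body $Q$ in the interior of the domain of $\psi$, with $W=\psi*\kappa_\eta+\eta\|y\|^2$ and $\kappa_\eta$ a mollifier. The distributional Hessian of $\psi$ dominates $H\,dy$, so $\nabla^2W\succeq H*\kappa_\eta$. Convexity of $M\mapsto e^TM^{-1}e$ then gives

$$e^T(\nabla^2W)^{-1}e\le w*\kappa_\eta.$$

As $\eta\to0$, we have $W\to\psi$ uniformly on $Q$ and $w*\kappa_\eta\to w$ in $L^1(Q)$. Letting $Q$ exhaust the domain completes the proof of (6).

Thus $\operatorname{Var}f(\phi)\le e^TJe$. Letting $R\to\infty$ gives $C\preceq J$.

**Lower bound.** Work in $\mathcal H=\{y\in\mathbb R^n:\sum_ky_k=0\}$, and put $d_k=e_k-\mathbf 1/n$. Let

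$$x=s=\sqrt n\,d_\omega+G/\sqrt n,$$

where $\omega$ is uniform on $\{1,\ldots,n\}$ and $G$ is an independent standard Gaussian vector on $\mathcal H$. Then $\Sigma=(1+1/n)I$. Convolution does not increase Fisher information, so $J\preceq nI$.

Let $\phi$ be normalized and exhaustive, and take $e=(e_1-e_2)/\sqrt2$. Exhaustiveness gives $\mathbb E[s\mid e^T\phi]=Ze$ for a scalar $Z$. Put $m_j=\mathbb E[G_j\mid e^T\phi]$, so that $\mathbb Em_j^2\le1$. Since $s_j\ge(G_j-1)/\sqrt n$, the first two coordinates give

$$Z^2\le\frac2n\sum_{j=1}^2(1+|m_j|)^2,\qquad\text{so}\qquad\mathbb EZ^2\le\frac{16}n.$$

Normalization gives $\operatorname{Cov}(Z,e^T\phi)=1$. Hence $e^TCe\ge n/16$ and $\Lambda\ge(n+1)/16$. ∎

### A.8 Proof of Theorem 8

The constant $\Lambda$ is unchanged when $(s,\phi)$ is replaced by $(Ms,M^{-T}\phi)$ with $M$ invertible. We may therefore take $s=\sqrt n\,d_\omega\in\mathcal H$, where $\omega$ is the label, so that $\Sigma=I$. Center $\phi$.

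**Lower bound.** By exhaustiveness, the quadratic map $t(\xi)=\mathbb E[s(\xi^T\phi)^2]$ is parallel to $\xi$. In orthonormal coordinates on $\mathcal H$, this reads $\xi_1t_j=\xi_jt_1$. Hence $\xi_1$ divides $t_1$, and $t(\xi)=\ell(\xi)\xi$ for a linear form $\ell$. Since $\sum_kd_k=0$,

$$\sum_k\mathbb E[s_k\phi_k^2]=\sum_kd_k^Tt(d_k)=\Big(1-\frac1n\Big)\sum_k\ell(d_k)=0.$$

Substituting $s_k=\sqrt n\,(1_{\{\omega=k\}}-1/n)$ gives $\operatorname{Tr}C=n\,\mathbb E\phi_\omega^2$. Normalization gives $\sqrt n\,\mathbb E\phi_\omega=\mathbb E[s^T\phi]=n-1$. Therefore

$$\operatorname{Tr}C=(n-1)^2+n\operatorname{Var}(\phi_\omega). \tag{7}$$

As $\dim\mathcal H=n-1$, we obtain $\Lambda\ge n-1$.

**Attainment.** In these coordinates, the polytope of Theorem 2 is a regular simplex, and $\phi_\omega$ is constant. By symmetry, $C$ is a multiple of the identity. Equation (7) gives $C=(n-1)I$.

**Uniqueness.** If $\Lambda=n-1$, then (7) forces $\phi_\omega=r:=(n-1)/\sqrt n$. The measure $m$ of Lemma 1 is thus supported on the hyperplanes $\{y_k=r\}$. Being a curl-free measure, it is the distributional gradient of a locally integrable function $F$. This function is constant on each cell of the hyperplane arrangement.

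The cells are indexed by the proper subsets $I=\{k:y_k>r\}$. If $I$ and $I\cup\{k\}$ are distinct, nonempty and proper, their common face has infinite area. Since $m$ is finite, $F$ has no jump across it. For $n\ge3$, such faces connect all cells with $I\ne\emptyset$. Up to an additive constant, $F$ is therefore a multiple of the indicator of the simplex $\{y:\max_ky_k<r\}$. Normalization fixes the multiple.

At most $n-1$ of the hyperplanes meet at any point, and the corresponding $d_k$ are linearly independent. Hence $m$ determines every class-conditional law, and these are the uniform laws on the facets.

**Higher-dimensional maps.** Suppose a sufficient map satisfies (4) with a constant $\Lambda'$. It is then exhaustive, and $L=L(\phi)\succeq I/\Lambda'$. Let $\hat s$ be the best affine predictor of $s$ from $\phi$. The map $L^{-1}\hat s$ is normalized and exhaustive, with covariance $L^{-1}\preceq\Lambda'I$. The lower bound gives $\Lambda'\ge n-1$. ∎
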